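\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loff}{L_{\mathrm{off}}}
\newcommand{\Hc}{H_{\subset}}
\newcommand{\pop}{\Psi^{\mathrm{pop}}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Source Coding Theorem for\\ User Preference Based Edge Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the largest cache hit rate that knowledge of user preferences can guarantee. New contents keep arriving, each is requested once by every member of a random set of users, called its audience, and the timing of the requests is arbitrary. For every joint law of features and audiences, and every hit rate of the clairvoyant policy, we give a formula for the optimal online hit rate. A simple policy achieves it at every cache size $C$, and for large $C$ no policy exceeds it in the long run by more than $O(\sqrt{\ln C/C})$. When the clairvoyant policy fetches each content once, the optimal number of online fetches per content lies between $H$ and $H+1$, where $H$ is the K\"orner graph entropy of the audience under set inclusion. We characterize the laws for which individual preferences are more useful than aggregate popularity. For $U$ users with bounded logistic preferences the optimum is $\frac12\ln U+O(1)$ fetches per content, and a learning policy reaches it from requests alone with logarithmic regret. We also find the exact competitive ratios with no preference information and with perfect preference information.
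\end{abstract}

\section{Introduction}

A cache at the edge of a fog radio access network (F-RAN) serves a small population from a library that keeps changing. Its users rarely download the same content twice \cite{Gummadi}. A content therefore receives few requests in total, and by the time its popularity can be measured, much of the demand has been spent. This has motivated caching policies that learn the preferences of individual users \cite{Jiang,ChenYang}. Three questions underlie this approach. How high a hit rate can preferences deliver? Which aspects of them matter? Can learning reach the limit?

Classical theory does not use preferences. For a cache of size $C$, the best ratio between the misses of an online policy and those of the clairvoyant policy \cite{Belady} is of order $C$ without randomization \cite{ST} and of order $\ln C$ with it \cite{Fiat}. Learning-augmented policies do better when they are told the time of the next request \cite{LV,Chen26,OCRS} or the decisions of the clairvoyant policy \cite{Succinct}. Distributional policies use the law of the order of future requests \cite{LPR,PV}. All of these inputs concern \emph{when} a content will be requested, whereas preferences only concern \emph{who} will request it. No-regret policies \cite{Paschos,BBS} need no such input, but their benchmark is a fixed cache. If each of $U$ users requests a content at most once, a fixed cache obtains at most $CU$ hits over any horizon.

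Jiang, Ma, Bennis, Zheng and You \cite{Jiang} addressed this setting directly. They fit a logistic model for each user, assume that requests are not repeated, and evict the content with the least remaining popularity. They state a vanishing regret bound against a benchmark that stores the most popular contents of each period. Their analysis confines the requests for a content to one period and identifies the realized number of requests with its expectation. It therefore does not account for a difficulty that persists after the preferences are known exactly: the cache cannot tell whether the request it has just served was the last one for that content.

We show that the price of this uncertainty is an entropy. Earlier connections between entropy and caching are not characterizations. Pandurangan and Upfal \cite{PU} found that the entropy of the request process does not determine cache performance. Kumar, Levin, Naor and Panigrahi \cite{KLNP} bound the competitive ratio for independent requests by a multiple of a subset entropy, and note that this is not a lower bound. Our contributions are the following.
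\begin{enumerate}
\item For an arbitrary preference model, with any dependence among users, we determine the minimax hit rate of a large cache under arbitrary timing (Theorem~\ref{th:main}).
\item When the cache is large enough for the clairvoyant policy to fetch each content once, the optimal number of fetches per content is within one of the graph entropy of the audience (Theorem~\ref{th:entropy}).
\item We characterize when the law of the popularity is all that needs to be known. This holds for independent users, for whom the optimum has a closed form (Theorem~\ref{th:pop}). Unobserved features double the cost if all users agree on some direction in feature space, and otherwise change it by $O(1)$ (Theorem~\ref{th:hidden}).
\item For the logistic model of \cite{Jiang}, we reach the optimum with $O(\ln F)$ additional fetches over $F$ contents. The learner is never told that a user will not request a content (Theorem~\ref{th:learn}).
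\item On individual request sequences, we determine the best competitive ratio valid for all cache sizes. It is $\ln U+o(1)$ without predictions and $\ln U-\ln\ln U+o(1)$ when audiences are known exactly (Theorem~\ref{th:ratio}).
\end{enumerate}

Several tools are borrowed. Our policy combines the virtual clock of Young \cite{Young} with the exponential update of Bansal, Buchbinder and Naor \cite{BBN}. The converse uses the function $q(1-\ln q)$, which describes a clairvoyant cache facing memoryless requests; see Chawla and Christou \cite{CC} and the earlier analysis of Knuth \cite{Knuth}. Graph entropy is due to K\"orner \cite{Korner}, and Kahn and Kim \cite{KK} applied it to partial orders in the study of sorting.

Section II formulates the problem, Section III presents the policy, and Section IV analyzes its performance and proves its optimality. Section V concludes. The proofs are collected in the appendices.

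\section{System Model}

\subsection{Edge Caching Scenario}

As in \cite{Jiang}, the access points of a region pool their storage into one cache. It holds $C$ contents of unit size and serves the users $1,\dots,U$. The requested contents are numbered $1,\dots,F$ in the order of their first requests, which we call their \emph{releases}. Content $f$ has a feature vector $x_f$ in a finite set $\mathcal X$ and a nonempty \emph{audience} $A_f\subseteq\{1,\dots,U\}$. Each member of $A_f$ requests $f$ exactly once. A request reveals the content, its features and the requesting user. A released content is \emph{unfinished} until its last request has been made.

A \emph{preference model} is a probability law $P$ of the pair $(x,A)$. We write $m=\E|A|$. A random request sequence is \emph{admissible} if each $(x_f,A_f)$ has law $P$ and is independent of the past, meaning the earlier pairs together with the requests made before the release of $f$. Nothing else is assumed about the order of the requests. In particular, it may depend on the audiences of released contents, and mobile users may stay away for arbitrarily long. The sequence is independent of the random choices of the policy. None of our bounds depends on $|\mathcal X|$.

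\subsection{Edge Caching Problem Formulation}

The cache starts empty. Between requests it stores a fraction $\theta_f\in[0,1]$ of each content, with $\sum_f\theta_f\le C$. A request for $f$ causes the missing amount $1-\theta_f$ to be fetched, after which the cache is updated. There is no prefetching, so only the fraction of the requested content may increase. Let $L$ be the total amount fetched by an online policy, which may be randomized. A \emph{whole-content} policy keeps every $\theta_f$ in $\{0,1\}$. Let $\Loff\ge F$ be the least number of fetches of a whole-content policy that knows the entire sequence. We call a policy achieving $\Loff$ \emph{clairvoyant}.

If the requests for each content are spread out far enough, even the clairvoyant policy has almost no hits. We therefore measure the load on the cache by a number $a\in[1,m]$ and consider
\begin{equation}\label{eq:minimax}
L^*(a)=\inf_{\text{policies}}\ \sup_{\substack{\text{admissible sequences}\\ \E\Loff\le aF}}\ \frac{\E L}{F}.
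\end{equation}
Here the policy may depend on $P$ and $a$. The expected number of requests is $mF$. Thus $\mathcal H^*(a)=1-L^*(a)/m$ is the best hit rate that can be guaranteed whenever the clairvoyant hit rate is at least $1-a/m$. The case $a=1$ means that the unfinished contents always fit in the cache. Table~\ref{tab} lists the main symbols. Entropies and divergences are in nats, and $[y]^+=\max\{y,0\}$.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{|c|l|}
\hline
$U,\ C,\ F,\ D$ & Number of users, cache size, number of contents, number of requests\\ \hline
$P,\ m,\ a$ & Preference model, mean audience size, load\\ \hline
$L,\ \Loff$ & Amounts fetched by the online and clairvoyant policies\\ \hline
$\eps,\ \delta,\ \tau$ & Score of a request, floor on the scores, virtual clock\\ \hline
$\Psi_P(a),\ \Hc(P)$ & Optimal fetches per content, graph entropy of the audience\\ \hline
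\end{tabular}
\end{table}

\section{The Proposed Edge Caching Policy}

The policy has three parts: an eviction rule driven by scores, a predictor that supplies the scores, and a learner that supplies the predictor.

\subsection{Policy Description}

Request $d$ is given a score $\eps_d\in(0,1]$. The score estimates the probability that keeping the content will not be worthwhile, for example because this request is its last. Algorithm~\ref{alg} initially leaves a fraction $\eps_d$ of the content out of the cache. Whenever space is needed, the missing fractions of all contents grow by a common factor, up to one. A content whose audience is smaller than predicted is thus eventually removed.

\begin{algorithm}[t]
\caption{Eviction by scores}\label{alg}
\begin{algorithmic}[1]
\State $\tau\gets0$
\For{each request $d$, for content $f$ and with score $\eps_d$}
\State Serve the request and set $k_f\gets\eps_d\,e^{-\tau}$
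\State Increase $\tau$ by the least nonnegative amount for which $\sum_{g}[1-k_ge^{\tau}]^+\le C$
\State Store $\theta_g=[1-k_ge^{\tau}]^+$ of each released content $g$
\EndFor
\end{algorithmic}
\end{algorithm}

Fix a clairvoyant policy. Put $z_d=0$ if the content of request $d$ is requested again and that policy stores it until then, and put $z_d=1$ otherwise. Every content has one first and one last request, so $\sum_dz_d=\Loff$.

\begin{theorem}\label{th:path}
For every cache size, every sequence of $D$ requests and all scores, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:path}
L\le\sum_{d=1}^D\Big(\eps_d+z_d\ln\frac1{\eps_d}\Big).
\end{equation}
For $C\ge3$, a randomized whole-content version fetches at most $2D\sqrt{\ln C/C}$ more in expectation.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

This is a counterpart, for probabilistic predictions, of the bounds in \cite{Succinct} for binary predictions of $z_d$. There a wrong prediction to keep a content is charged $\Theta(\ln C)$, while \eqref{eq:path} does not involve $C$. All our upper bounds are stated for Algorithm~\ref{alg}. The second part of the theorem transfers them to whole contents.

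Let $\eps_{f,j}$ be the score of the $j$th request for $f$. Exactly $\Loff-F$ requests other than last requests have $z_d=1$. Hence, if all scores are at least $\delta$,
\begin{equation}\label{eq:content}
L\le\sum_{f=1}^F\ell_f+(\Loff-F)\ln\frac1\delta,
\qquad
\ell_f=\sum_{j=1}^{|A_f|}\eps_{f,j}+\ln\frac1{\eps_{f,|A_f|}}.
\end{equation}
The term containing $\delta$ is absent when $\Loff=F$, and $\delta=0$ is then allowed.

\subsection{Online Prediction of the Last Request}

Call $|A|$ the \emph{popularity} of a content, and define
\[
p_j(x)=P(|A|=j\mid x),\qquad \bar p_j(x)=P(|A|\ge j\mid x),\qquad q_j(x)=\frac{p_j(x)}{\bar p_j(x)}.
\]
Indices with $\bar p_j(x)=0$ are omitted throughout. Given that a $j$th request occurs, $q_j(x)$ is the probability that it is the last. For a floor $\delta\in[0,1]$, the \emph{popularity scores} are
\begin{equation}\label{eq:score}
\eps_{f,j}=\max\{q_j(x_f),\delta\}.
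\end{equation}
We say that the floor $\delta$ and the load $a$ are \emph{matched} if
\begin{equation}\label{eq:match}
\E\sum_j\bar p_j(x)\max\{q_j(x),\delta\}=a.
\end{equation}
The left side is continuous and nondecreasing in $\delta$, and runs from $1$ to $m$. Every load therefore has a matched floor, and all floors matched to it give the same scores. Section IV shows that these scores are optimal for independent users. For dependent users, the optimal score may also depend on who has already requested the content.

\subsection{User Preference Learning}

In the model of \cite{Jiang}, $\mathcal X\subset[0,1]^N$ and user $u$ requests a content with probability $\sig(w_u^Tx)$, where $\sig(t)=1/(1+e^{-t})$. We take these decisions to be independent given $x$. Contents that nobody requests are never seen, so the audience of a released content has the law
\begin{equation}\label{eq:logistic}
P_W(A\mid x)=\frac{\exp\big(\sum_{u\in A}w_u^Tx\big)}{\prod_u(1+e^{w_u^Tx})-1},\qquad A\ne\emptyset.
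\end{equation}
The matrix $W$ has rows $w_u^T$ and belongs to $\mathcal W=\{W:\|w_u\|_1\le b\text{ for all }u\}$.

At the release of $f$, let $B_g$ be the set of users who have so far requested $g$. The learner treats these sets as if they were complete and solves the convex program
\begin{equation}\label{eq:mle}
\widehat W_f\in\arg\max_{W'\in\mathcal W}\ \sum_{g<f}\ln P_{W'}(B_g\mid x_g).
\end{equation}
It then fixes all scores of $f$ by applying \eqref{eq:score} to $P_{\widehat W_f}$. This last step multiplies $U$ linear polynomials and takes $O(U^2)$ operations.

\section{Performance Analysis}

We first solve \eqref{eq:minimax} and relate the solution to entropy. We then identify the information that matters and bound the cost of learning it.

\subsection{The Optimal Cache Hit Rate}

The \emph{state} of a released content is $s=(x,B)$, where $B$ is the set of users who have requested it so far. A content follows a \emph{path} of states, which starts with one user, adds one user at a time and ends at $(x,A)$. Consider any random path whose final state has law $P$, and let $\mu(s)$ be the probability that it visits $s$. The vectors $\mu$ obtained in this way form a polytope $\mathcal M$. Each satisfies $\mu\ge P$ and $\sum_s\mu(s)=m$. Define
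\begin{equation}\label{eq:psi}
\Psi_P(a)=\max\Big\{\sum_s\nu(s)\Big(1+\ln\frac{\mu(s)}{\nu(s)}\Big)\ :\ \mu\in\mathcal M,\ \ P\le\nu\le\mu,\ \ \sum_s\nu(s)\le a\Big\},
\end{equation}
where terms with $\nu(s)=0$ vanish. This is a concave maximization concerning a single content. It involves neither $C$ nor $F$.

\begin{theorem}\label{th:main}
For every preference model $P$, every $a\in[1,m]$ and all $C$ and $F$,
\[
L^*(a)\le\Psi_P(a).
\]
Algorithm~\ref{alg} achieves this bound to any precision with scores that depend only on the state. Conversely, there is an absolute constant $K_0$ such that, for $C\ge\max\{U,3\}$,
\[
L^*(a)\ge\Psi_P(a)-m\Big(K_0\sqrt{\frac{\ln C}{C}}+\frac{C^3}{F}\Big).
\]
In particular, $\lim_{C\to\infty}\liminf_{F\to\infty}\mathcal H^*(a)=1-\Psi_P(a)/m$, and the same limit holds for randomized whole-content policies.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix B.
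\end{IEEEproof}

In \eqref{eq:psi}, $\mu$ describes the order in which an audience arrives, and $\nu$ describes the states in which the clairvoyant policy discards a content. The maximizer makes those states as hard to recognize as possible. In terms of hit rate, the gap between the two bounds is uniform over all preference models. In terms of fetches per content, it is small over long horizons once $C/\ln C$ is large compared with $m^2$.

\subsection{The Entropy Characterization}

A \emph{chain} is a set of states with the same $x$ whose user sets are totally ordered by inclusion. Define
\begin{equation}\label{eq:H}
\Hc(P)=\min\Big\{\E\ln\frac1{\eps(x,A)}\ :\ \eps\ge0,\ \ \sum_{s\in\Gamma}\eps(s)\le1\ \text{ for every chain }\Gamma\Big\}.
\end{equation}
The feasible set is the convex hull of the indicator vectors of antichains \cite{Stanley}. By \cite{CKLMS}, $\Hc(P)$ is therefore K\"orner's entropy of the graph that joins two states when they lie in a common chain. Our proofs use only \eqref{eq:H}.

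\begin{theorem}\label{th:entropy}
Every preference model satisfies
\[
\Hc(P)\le\Psi_P(1)\le\Hc(P)+1.
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix C.
\end{IEEEproof}

The statement has the form of Shannon's source coding theorem. The number of fetches corresponds to the code length, and Kraft's inequality is imposed along each chain. Only chains matter because the cache never has to predict which users will come. It only has to distinguish a complete audience from a part of a larger one.

\subsection{User Preferences Versus Content Popularity}

Let $\psi(q)=q(1-\ln q)$, with $\psi(0)=0$. For a floor $\delta$ matched to $a$, put
\begin{equation}\label{eq:pop}
\pop_P(a)=\E\sum_j\bar p_j(x)\,\psi\big(\max\{q_j(x),\delta\}\big).
\end{equation}
Call $P$ \emph{nested} if, for each $x$, there is a random ordering of the users with the following property: whenever $p_j(x)>0$, the set of its first $j$ users has the law of $A$ given $x$ and $|A|=j$. Say that $P$ has \emph{independent users} if, given $x$, the users join the audience independently with probabilities $\pi_u(x)\in(0,1)$, conditioned on the audience being nonempty. The model \eqref{eq:logistic} is an example.

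\begin{theorem}\label{th:pop}
\begin{enumerate}
\item[(i)] $\Psi_P(a)\le\pop_P(a)$ for all $a$. For policies that ignore user identities, Theorem~\ref{th:main} holds with $\pop_P$ in place of $\Psi_P$.
\item[(ii)] If $P$ is nested, then $\Psi_P(a)=\pop_P(a)$ for all $a$. Otherwise $\Psi_P(1)<\pop_P(1)$.
\item[(iii)] Every model with independent users is nested. With $\sigma^2(x)=\sum_u\pi_u(x)(1-\pi_u(x))$, it satisfies
\[
\Psi_P(1)=\tfrac12\,\E\ln\big(2\pi e\,\sigma^2(x)\big)+o(1)\qquad\text{as }\min_x\sigma^2(x)\to\infty.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix D.
\end{IEEEproof}

For independent users, aggregating preferences into a regional popularity loses nothing, provided that its whole distribution is kept. At $a=1$ the cost is governed by the variance of the popularity. For the model \eqref{eq:logistic} with $b$ fixed, it is $\frac12\ln U+O(1)$ fetches per content, against one for the clairvoyant policy. No amount of training removes this gap.

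For dependent users, identities can be decisive. Let $U$ be even and let $A$ be uniform over the sets $\{1,\dots,j\}\cup\{U/2+j\}$, $1\le j\le U/2$. None of them contains another, so $\Psi_P(1)=1$. Their sizes are distinct, so $\pop_P(1)\ge\ln(U/2)$.

Dependence also arises in the logistic model when features are not observed. Divide the users into $K$ classes of equal size. Let a content have a hidden feature vector $y$ with a bounded density on $[0,1]^N$. Given $y$, each user in class $k$ requests it independently with probability $\sig(b_k+w_k^Ty)$. Let $P$ be the law of the audience, conditioned on being nonempty, with no observed features. Call a direction $v$ \emph{unanimous} if $w_k^Tv\ge0$ for all $k$, with strict inequality for some $k$.

\begin{theorem}\label{th:hidden}
Fix $K$, the density and the parameters $(b_k,w_k)$, and let $U\to\infty$. Then
\[
\Psi_P(1)=\begin{cases}\ \ \ln U+O(1)&\text{if a unanimous direction exists},\\ \frac12\ln U+O(1)&\text{otherwise}.\end{cases}
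\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix E.
\end{IEEEproof}

A hidden quality that everyone likes thus doubles the cost. If every relevant direction divides opinion, the cost is within $O(1)$ of what it would be with known features, because the identities of the requesting users supply the missing information.

\subsection{The Regret Bound of Preference Learning}

\begin{theorem}\label{th:learn}
Let $U\ge2$, let $P$ satisfy \eqref{eq:logistic} for an unknown $W\in\mathcal W$, and let $\delta$ and $a$ be matched. Consider any admissible sequence with $\E\Loff\le aF$ and at most $\Lambda$ unfinished contents at a time. Algorithm~\ref{alg} with the learner \eqref{eq:mle} satisfies
\begin{align}
\E L-F\,\Psi_P(a)&\le\sum_{f=1}^F\E\,\KL\big(P_W(\cdot\mid x_f)\,\big\|\,P_{\widehat W_f}(\cdot\mid x_f)\big)\label{eq:kl}\\
&\le8UN\Big(\frac{N+\Lambda}{\kappa^2}+Nb^2\Big)\ln(1+F),\label{eq:regret}
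\end{align}
where $\kappa=\sig(-b)^2/4$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix F.
\end{IEEEproof}

By \eqref{eq:kl}, one nat of excess logarithmic loss costs at most one fetch, whatever the cache size. By \eqref{eq:regret}, the hit rate is at least $1-\Psi_P(a)/m-O(\ln F/F)$. For $a=1$ we have $\delta=0$ and $\Lambda=C$, and nothing has to be tuned. For $a>1$ the floor is a tuning parameter that selects the load at which the policy is optimal. The sequences in Appendix B have at most $C^3$ unfinished contents, so any bound $\Lambda\ge C^3$ leaves the converse intact.

\subsection{The Value of Other Information}

We now drop the preference model and consider all sequences in which no user repeats a request. Call a ratio $c$ \emph{achievable} if, for every $C$, some policy has $\E L-c\Loff$ bounded above over these sequences. Define $c_U$ and $\rho_U$ by
\[
c_0=0,\qquad c_{j+1}=c_j+e^{-c_j},\qquad\qquad \rho_U=1+(U-1)e^{-\rho_U}.
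\]

\begin{theorem}\label{th:ratio}
The least achievable ratio is $c_U=\ln U+o(1)$. If the audience of each content is disclosed at its release, the least achievable ratio is $\rho_U=\ln U-\ln\ln U+o(1)$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix G.
\end{IEEEproof}

The lower bounds above use dependence among the request times of different users. Our last result shows that this is essential. Suppose that contents are published at known times and that the policy has a real-time clock. User $u$ requests a content after a delay $T_u\in[0,\infty]$, where $\infty$ means never. The delays for a content are independent, conditioned on at least one being finite. Their laws are known, have no finite atoms, and put positive mass on $\infty$.

\begin{theorem}\label{th:time}
In this setting, if $\E\Loff\le aF$, then for every $\delta\in(0,1]$ Algorithm~\ref{alg} with suitable scores satisfies
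\[
\E L/F\le2+\delta m+(a-1)\ln(1/\delta).
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix H.
\end{IEEEproof}

With $\delta=(a-1)/m$, this bound tends to two fetches per content as $a\to1$, for any number of users.

\section{Conclusions}

We have determined the hit rate that user preferences can guarantee to a large edge cache under arbitrary timing. When the unfinished contents fit in the cache, the cost per content is the graph entropy of its audience, to within one fetch. The quantity to predict is the probability that a request is the last, and in the logistic model it can be learned with logarithmic regret. The exact optimum for small caches remains open, as does the extension to regions that fetch from one another.

\appendices

\section{Proof of Theorem \ref{th:path}}

Let $\tau_d$ be the clock after request $d$, with $\tau_0=0$. Let $d^+$ be the next request for the same content, with $d^+=D+1$ if there is none. Put
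\[
I_d=[\tau_{d-1},\tau_{d^+-1}),\qquad r_d=\ln\frac1{\eps_d},\qquad v_d=\int_0^{|I_d|}[1-\eps_de^t]^+\,dt.
\]
If $d^+\le D$, let $y_d=\min\{1,\eps_de^{|I_d|}\}$, which is the amount fetched at request $d^+$. Otherwise let $y_d=1$, which accounts for the first request for that content. Then $L=\sum_dy_d$.

If $d^+\le D$, integration gives $y_d+v_d=\eps_d+\min\{|I_d|,r_d\}$. Otherwise $z_d=1$ and $v_d\le r_d-1+\eps_d$. In both cases,
\begin{equation}\label{eq:interval}
y_d+v_d\le\eps_d+z_dr_d+(1-z_d)|I_d|.
\end{equation}

A clock value $t\in[\tau_{i-1},\tau_i)$ belongs to $I_d$ exactly when $d\le i<d^+$, that is, when $d$ is the latest request for its content at step $i$. The clock did not stop at $t$, so the fractions $[1-\eps_de^{t-\tau_{d-1}}]^+$ of these requests sum to more than $C$. At most $C$ of these requests have $z_d=0$, because the clairvoyant policy stores their contents after step $i$. Integrating over $t$ yields
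\[
\sum_dv_d\ge C\tau_D\ge\sum_d(1-z_d)|I_d|.
\]
Summing \eqref{eq:interval} now proves \eqref{eq:path}.

For the second part we use Chernoff's bound in the following form. If $X$ is a sum of independent indicators and $\E X\le t-h$ with $0\le h<t$, then
\begin{equation}\label{eq:chernoff}
\Pr(X\ge t)\le e^{-h^2/(2t)}.
\end{equation}
Simulate Algorithm~\ref{alg} and put $\eta=\sqrt{\ln C/C}$. At each request for $f$, draw a fresh uniform $\xi_f\in[0,1]$. Call $f$ \emph{wanted} while $\xi_f<(1-\eta)\theta_f$. After each request, delete the unwanted contents. Store the requested content if it is wanted and fewer than $C$ others are stored.

Since $\theta_f$ does not increase between requests for $f$, a miss on $f$ means that $f$ is unwanted or was refused at its previous request. A refusal requires $C$ other wanted contents. By \eqref{eq:chernoff}, this has probability at most $e^{-\eta^2C/2}=C^{-1/2}\le\eta$. The miss probability is therefore at most $1-\theta_f+2\eta$. \hfill$\blacksquare$

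\section{Proof of Theorem \ref{th:main}}

\emph{Achievability.} Give a request the score $\eps(s)\in(0,1]$, where $s$ is the state it leads to. For an admissible sequence, let $F\mu(s)$ be the expected number of requests leading to $s$, and let $F\nu(s)$ be the expected number of those with $z_d=1$. The path of a uniformly chosen content shows that $\mu\in\mathcal M$. Last requests have $z_d=1$, so $P\le\nu\le\mu$. Also $\sum_s\nu(s)=\E\Loff/F\le a$. Thus $(\mu,\nu)$ lies in the feasible set $\mathcal K$ of \eqref{eq:psi}, and Theorem~\ref{th:path} gives
\[
\frac{\E L}F\le J(\eps;\mu,\nu):=\sum_s\Big(\mu(s)\eps(s)+\nu(s)\ln\frac1{\eps(s)}\Big).
\]
The function $J$ is continuous, convex in $\eps$ and linear in $(\mu,\nu)$, and $\mathcal K$ is compact and convex. By the minimax theorem \cite{Sion},
\begin{equation}\label{eq:dual}
\inf_\eps\max_{\mathcal K}J=\max_{\mathcal K}\inf_\eps J=\Psi_P(a),
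\end{equation}
where the inner infimum is approached at $\eps=\nu/\mu$.

\emph{Converse.} Fix a maximizer $(\mu,\nu)$ of \eqref{eq:psi} and discard the states with $\mu(s)=0$. Write $\Psi=\Psi_P(a)$, $q(s)=\nu(s)/\mu(s)$ and $r(s)=\ln(1/q(s))\in[0,\infty]$. Then $\Psi=\sum_s\mu(s)\psi(q(s))\le m$. Put $\Delta=1+4\sqrt{C\ln C}$. If $\Delta>C/2$, then $C$ is bounded by an absolute constant, and the claim is trivial for large $K_0$. Assume therefore that $\Delta\le C/2$.

We construct the sequence in continuous time. An online policy will earn at most one hit per unit of storage per unit of time, while the clairvoyant policy will need only $m-\Psi$ units of storage time per content.

\emph{Step 1: one content.} Take a random path that realizes $\mu$, and let $\chi(s,s')$ be the probability that it steps from $s$ to $s'$. Then $\mu(s)=P(s)+\sum_{s'}\chi(s,s')$. Give the content its own unit-rate Poisson process of \emph{ticks}. At its release it enters a one-user state $s$ with probability $\mu(s)$. After entering any state $s$, it waits for the next tick. The wait $G$ is exponential with mean one. Call it \emph{short} if $G\le r(s)$ and \emph{long} otherwise, so that it is long with probability $q(s)$.

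After a long wait, the content stops with probability $P(s)/\nu(s)$ and is never requested again. In every other case it is requested at the tick and moves to a state $s'$ chosen with probability proportional to $\chi(s,s')$.

Overall, the content stops at $s$ with probability $P(s)/\mu(s)$ and moves to $s'$ with probability $\chi(s,s')/\mu(s)$. By induction on the number of users in $s$, it visits $s$ with probability $\mu(s)$. Its final state therefore has law $P$, and the expected sum of its waits is $m$.

Consider the offline rule that stores the content exactly during its short waits. The final wait is long, so the number of fetches of this rule equals the number of long waits. Its expectation is $\sum_s\nu(s)\le a$. The expected storage time of the rule is
\[
\omega=\sum_s\mu(s)\int_0^{r(s)}te^{-t}\,dt=\sum_s\mu(s)\big(1-\psi(q(s))\big)=m-\Psi.
\]

\emph{Step 2: a batch.} Take $n=C^3$ independent contents of this kind, and put
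\[
\lambda=\frac{C-\Delta}{\omega+C^{-1/2}}\le C^{3/2},\qquad T=\frac n\lambda.
\]
Release content $f$ at an independent uniform time in $[(f-1)/\lambda,f/\lambda]$. The release densities sum to $\lambda$ on $[0,T]$. Hence, at any fixed time, the expected number of contents stored by the offline rule is at most $\lambda\omega\le C-\Delta$. Likewise, the expected number of unfinished contents is at most $\lambda m$.

\emph{Step 3: the online policy.} Let $N_f$ count the ticks of $f$. Use the filtration generated by the random bits of the policy and by the releases, ticks and transitions up to time $t$. Each $N_f$ is a unit-rate Poisson process in this filtration, and $\theta_f(t-)$ is predictable. A release gives no hit, and every other request occurs at a tick. By the compensation formula \cite{Bremaud}, the expected amount served from the cache up to time $T$ is at most
\[
\E\sum_f\int_0^T\theta_f(t-)\,dN_f(t)=\E\int_0^T\sum_f\theta_f(t)\,dt\le CT.
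\]
The expected number of requests after $T$ is at most $\lambda mU\le nmC^{-1/2}$. Consequently,
\begin{equation}\label{eq:batch}
\frac{\E L}n\ge m-\frac C\lambda-\frac m{\sqrt C}
\ge m-\Big(\omega+\frac1{\sqrt C}\Big)\Big(1+\frac{2\Delta}C\Big)-\frac m{\sqrt C}
=\Psi-O\Big(m\sqrt{\frac{\ln C}C}\Big).
\end{equation}

\emph{Step 4: the offline capacity.} If the offline rule ever stores $C$ contents after a request, reorder the rest of the batch from the first such moment as follows. First make all remaining requests for those $C$ contents. Then complete the other unfinished contents one at a time. Finally, release and complete the remaining contents one at a time, in order. All paths are unchanged.

The reordered batch can be served with capacity $C$. The first group needs no further fetch. Each content of the other two groups needs one, which the original rule also paid. Hence $\E\Loff\le an$. The batch is admissible. Indeed, the requests preceding the release of $f$ are determined by the release times and by the waits and transitions of earlier contents, and the path of $f$ is independent of these.

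Reordering requires that at some request, say for $f$, at least $C-1$ other contents are stored. Given the trajectory of $f$, the other contents are independent. By Step 2 and \eqref{eq:chernoff}, this event has probability at most $e^{-(\Delta-1)^2/(2C)}=C^{-8}$ per request. Reordering thus has probability at most $nmC^{-8}$, and it changes $L/n$ by at most $U$. Since $UnmC^{-8}\le mC^{-4}$, the final estimate in \eqref{eq:batch} remains valid.

\emph{Step 5: the horizon.} Concatenate $\lfloor F/n\rfloor$ independent batches, and complete the leftover contents one at a time. Then $\E\Loff\le aF$. Earlier batches are independent of the current one and can be included among the random bits of the policy, so \eqref{eq:batch} applies to every batch. The leftover contents reduce the bound by at most $mn/F$. This proves the converse. The statement on whole contents follows from Theorem~\ref{th:path}. \hfill$\blacksquare$

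\section{Proof of Theorem \ref{th:entropy}}

At $a=1$ the constraints force $\nu=P$. Let $\eps$ attain \eqref{eq:H}. A path is a chain, so $\sum_s\mu(s)\eps(s)\le1$ for every $\mu\in\mathcal M$. Each term of \eqref{eq:psi} is at most $\mu(s)\eps(s)+P(s)\ln(1/\eps(s))$. Hence $\Psi_P(1)\le1+\Hc(P)$.

For the lower bound, take any scores $\eps(s)\in(0,1]$. Let $M(s)$ be the largest sum of scores along a path ending at $s$. Choosing such a path for every final state gives
\[
\max_{\mu\in\mathcal M}J(\eps;\mu,P)=\sum_sP(s)\Big(M(s)+\ln\frac1{\eps(s)}\Big).
\]
If $s$ strictly precedes $s'$ in a chain, a path to $s$ extends to $s'$, so $M(s)\le M(s')-\eps(s')$. The intervals $(M(s)-\eps(s),M(s)]\subset(0,\infty)$ are therefore disjoint along every chain. It follows that
\[
\eps'(s)=\int_{M(s)-\eps(s)}^{M(s)}e^{-t}\,dt
\]
is feasible in \eqref{eq:H}. Since $\eps'(s)\ge\eps(s)e^{-M(s)}$, we get $\Hc(P)\le\max_\mu J(\eps;\mu,P)$. Taking the infimum over $\eps$ and using \eqref{eq:dual} gives $\Hc(P)\le\Psi_P(1)$. \hfill$\blacksquare$

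\section{Proof of Theorem \ref{th:pop}}

\emph{The inequality in (i).} A \emph{level} consists of the states $(x,B)$ with given $x$ and $|B|=j$. Every $\mu\in\mathcal M$ gives this level the mass $P(x)\bar p_j(x)$. Let $v_j(x)$ be the ratio of the $\nu$-mass of the level to its $\mu$-mass. Since $\psi$ is concave,
\begin{equation}\label{eq:jensen}
\sum_s\mu(s)\,\psi\Big(\frac{\nu(s)}{\mu(s)}\Big)\le\E\sum_j\bar p_j(x)\,\psi(v_j(x)).
\end{equation}
The constraints imply $q_j\le v_j\le1$ and $\E\sum_j\bar p_jv_j\le a$. If $a=1$, they force $v_j=q_j$. Otherwise $\delta>0$, and we put $v_j^*=\max\{q_j,\delta\}$. Then
\[
\psi(v_j)-\psi(v_j^*)\le(v_j-v_j^*)\ln\frac1{v_j^*}\le(v_j-v_j^*)\ln\frac1\delta,
\]
because either $v_j^*=\delta$ or $v_j\ge v_j^*>\delta$. Summing and using \eqref{eq:match} gives $\Psi_P(a)\le\pop_P(a)$.

\emph{Part (ii).} Suppose that $P$ is nested. Given $x$, draw the ordering and the popularity independently, and let the path follow the ordering until it reaches that size. Its final state has law $P$, and $P(s)=q_j(x)\mu(s)$ on each level. The choice $\nu(s)=\max\{q_j(x),\delta\}\mu(s)$ is feasible and attains $\pop_P(a)$.

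Conversely, suppose that $\Psi_P(1)=\pop_P(1)$. Take a maximizing $\mu$, with step probabilities $\chi$ as in Appendix B. Equality holds in \eqref{eq:jensen} and $\psi$ is strictly concave, so $P(s)=q_j(x)\mu(s)$ on each level. Fix $x$, and let $Q_j$ be $\mu$ normalized on level $j$. When $p_j(x)>0$, this is the law of $A$ given $x$ and $|A|=j$. When $q_j(x)<1$, the kernel
\[
\frac{\chi(s,s')}{(1-q_j(x))\,\mu(s)}
\]
is stochastic on the support of $Q_j$, adds one user, and carries $Q_j$ to $Q_{j+1}$. Start from $Q_1$, apply these kernels up to the largest possible audience size, and append the remaining users arbitrarily. The resulting ordering shows that $P$ is nested.

\emph{Policies that ignore identities.} Let $P'$ be the law of $(x,\{1,\dots,|A|\})$. It is nested, so $\Psi_{P'}=\pop_P$. An admissible sequence for $P$ becomes one for $P'$ if the $j$th requester of each content is renamed $j$. An admissible sequence for $P'$ becomes one for $P$ if each content is assigned an audience from $P$ given its features and popularity. Neither operation affects $\Loff$ or a policy that ignores identities. Theorem~\ref{th:main} for $P'$ therefore gives the rest of (i).

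\emph{Part (iii).} Fix $x$. That independent users are nested is essentially Efron's monotonicity theorem \cite{Efron}, and we include a direct proof. Given $|A|=j$, the probability of $A$ is proportional to $\prod_{u\in A}o_u$, where $o_u=\pi_u/(1-\pi_u)$. Let $e_j$ be the elementary symmetric polynomials of $o_1,\dots,o_{U-1}$, with $e_{-1}=e_U=0$. Then
\[
h_j=\Pr(U\in A\mid|A|=j)=\frac{o_Ue_{j-1}}{e_j+o_Ue_{j-1}}.
\]
Newton's inequalities give $e_j^2\ge e_{j-1}e_{j+1}$, so $0=h_0\le\dots\le h_U=1$. By induction, take a suitable ordering of the first $U-1$ users. Insert user $U$ at an independent position whose distribution function is $h_j$. With probability $h_j$, the first $j$ users are $U$ and the first $j-1$ of the old ordering. Otherwise they are the first $j$ of the old ordering. This is the required law.

At $a=1$, the contribution of $x$ to \eqref{eq:pop} is
\begin{equation}\label{eq:split}
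\sum_jp_j\Big(1+\ln\frac{\bar p_j}{p_j}\Big)=H(|A|)+1+\sum_jp_j\ln\bar p_j,
\end{equation}
where $H$ is Shannon entropy. Let $X$ be the popularity before conditioning on $X>0$, and let $\phi$ be the standard normal density. The local limit theorem for sums of independent indicators (see \cite{Pitman}) states that
\[
\sup_j\big|\sigma\Pr(X=j)-\phi((j-\E X)/\sigma)\big|=O(1/\sigma),
\]
with an absolute constant. Write
\[
H(X)-\ln\sigma=-\sum_j\Pr(X=j)\ln\big(\sigma\Pr(X=j)\big).
\]
All terms are nonnegative for large $\sigma$, and for fixed $R$ those with $|j-\E X|\le R\sigma$ sum to $-\int_{-R}^R\phi\ln\phi+o(1)$. Hence $H(X)\ge\frac12\ln(2\pi e\sigma^2)-o(1)$. Adding to $X$ an independent uniform variable on $[0,1]$ and using the Gaussian maximum entropy bound gives $H(X)\le\frac12\ln(2\pi e(\sigma^2+1/12))$. Since $\Pr(X=0)\le e^{-\sigma^2}$, conditioning changes the entropy by $o(1)$.

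Finally, the last sum in \eqref{eq:split} lies between $\int_0^1\ln t\,dt=-1$ and $\int_0^1\ln(t+\max_jp_j)\,dt$. It tends to $-1$ because $\max_jp_j=O(1/\sigma)$. All error terms depend only on $\sigma$, so we may average over $x$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:hidden}}

By Theorem~\ref{th:entropy} it suffices to estimate $\Hc(P)$. The request probabilities are bounded away from $0$ and $1$, and $\sig'$ lies between two positive constants on the relevant range. In particular, the audience is nonempty with probability at least $1/2$ for large $U$.

The constant $\eps=1/U$ is feasible in \eqref{eq:H}, so $\Hc(P)\le\ln U$. Given $y$ the users are independent. By Theorems~\ref{th:entropy} and~\ref{th:pop}(iii), every feasible $\eps$ then satisfies $\E[\ln(1/\eps(A))\mid y,A\ne\emptyset]\ge\frac12\ln U-O(1)$, uniformly in $y$. Hence $\Hc(P)\ge\frac12\ln U-O(1)$. One inequality remains in each case.

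\emph{No unanimous direction.} The subspace $\{(w_k^Tv)_k:v\in\mathbb R^N\}$ contains no nonzero vector without a positive coordinate. By compactness, $\|z\|_1\le\gamma_0\|[z]^+\|_1$ on it for some constant $\gamma_0$. Let $\bar n(y)=(U/K)(\sig(b_k+w_k^Ty))_k$ be the vector of expected class counts. By the mean value theorem there is a constant $\gamma$, independent of $U$, with
\begin{equation}\label{eq:anti}
\|\bar n(y)-\bar n(y')\|_1\le\gamma\,\big\|[\bar n(y)-\bar n(y')]^+\big\|_1\qquad\text{for all }y,y'\in[0,1]^N.
\end{equation}
For a set $B$ of users, let $n(B)$ be its vector of class counts and let $h(B)=\min_y\|n(B)-\bar n(y)\|_1$.

Suppose that $B\subset B'$ and $h(B),h(B')\le t$, with minimizers $y$ and $y'$. Since $n(B)\le n(B')$, the positive part in \eqref{eq:anti} has norm at most $2t$. Therefore $|B'|-|B|\le2(1+\gamma)t$. A chain $\Gamma$ thus has at most $1+2(1+\gamma)t$ members with $h\le t$, and
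\[
\sum_{B\in\Gamma}e^{-h(B)/\sqrt U}\le\int_0^\infty\big(1+2(1+\gamma)t\big)\frac{e^{-t/\sqrt U}}{\sqrt U}\,dt=1+2(1+\gamma)\sqrt U=:Z.
\]
So $\eps(B)=e^{-h(B)/\sqrt U}/Z$ is feasible. Given $y$, each class count has standard deviation at most $\frac12\sqrt{U/K}$. Hence $\E[h(A)\mid A\ne\emptyset]\le\sqrt{KU}$, and
\[
\Hc(P)\le\ln Z+\sqrt K=\tfrac12\ln U+O(1).
\]

\emph{A unanimous direction.} Let $v$ be a unanimous unit vector, and write $y=y^\perp+tv$ with $y^\perp$ orthogonal to $v$. Generate the audience, before conditioning, from independent uniform thresholds $\xi_u$: user $u$ of class $k$ joins when $\xi_u<\sig(b_k+w_k^Ty)$. Given $Y=(y^\perp,\xi)$, the audience is nondecreasing in $t$, so it ranges over a chain. By Gibbs' inequality, every feasible $\eps$ satisfies
\[
\E\Big[\ln\frac1{\eps(A)}\,\Big|\,A\ne\emptyset\Big]\ge H(A\mid Y,A\ne\emptyset)\ge H(A\mid Y)-\ln2.
\]
Let $t'$ be a conditionally independent copy of $t$ given $Y$, and let $A'$ be the resulting audience. Jensen's inequality gives $H(A\mid Y)\ge-\ln\Pr(A=A')$.

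Take a class with $w_k^Tv>0$. If $A=A'$, none of its $U/K$ thresholds lies between the two request probabilities. Hence $\Pr(A=A'\mid y^\perp,t,t')\le e^{-cU|t-t'|}$ for a constant $c>0$. Let $\beta$ bound the density of $y$, and let $\zeta$ be the density of $y^\perp$. The conditional density of $t'$ is at most $\beta/\zeta(y^\perp)$. Integrating first over $t'$ gives
\[
\Pr(A=A')\le\int_{\zeta>0}\zeta(y^\perp)\,\frac{\beta}{\zeta(y^\perp)}\,\frac2{cU}\,dy^\perp=O(1/U),
\]
because $y^\perp$ has bounded support. (For $N=1$ the outer integral is absent.) Thus $\Hc(P)\ge\ln U-O(1)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:learn}}

\emph{Step 1: from divergence to fetches.} Condition on the past at the release of $f$ and on $x_f$. The scores of $f$ are then fixed, and by admissibility $A_f$ has law $P_W(\cdot\mid x_f)$. The conditional mean of $\ell_f$ in \eqref{eq:content} is
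\[
\sum_j\bar p_j\,h_j(\eps_{f,j}),\qquad h_j(t)=t-q_j\ln t.
\]
Let $\eps_j^*=\max\{q_j,\delta\}$. By \eqref{eq:match}, $a-1=\E\sum_j\bar p_j(\eps_j^*-q_j)$, and a term of this sum is nonzero only if $\eps_j^*=\delta$. Hence
\[
\E\sum_j\bar p_j\,h_j(\eps_j^*)+(a-1)\ln\frac1\delta=\E\sum_j\bar p_j\,\psi(\eps_j^*)=\Psi_P(a),
\]
where the last equality is Theorem~\ref{th:pop}.

The learner uses $\max\{\hat q_j,\delta\}$, with $\hat q_j$ computed from $\widehat W_f$. The function $h_j$ decreases up to $q_j$ and increases afterwards. Considering $q_j\ge\delta$ and $q_j<\delta$ separately gives
\[
h_j(\max\{\hat q_j,\delta\})-h_j(\eps_j^*)\le h_j(\hat q_j)-h_j(q_j)=q_j\ln\frac{q_j}{\hat q_j}-q_j+\hat q_j.
\]
The same expression for $1-q_j$ and $1-\hat q_j$ is nonnegative, and the two add up to the divergence between Bernoulli laws with means $q_j$ and $\hat q_j$. By the chain rule, these divergences weighted by $\bar p_j$ sum to the divergence between the true and estimated laws of $|A_f|$. By data processing, this is at most the divergence between the laws of $A_f$. Substituting in \eqref{eq:content} proves \eqref{eq:kl}.

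\emph{Step 2: curvature.} The law \eqref{eq:logistic} is an exponential family with parameter $Wx\in[-b,b]^U$ and sufficient statistic the indicator vector $\mathbf 1_A$. Let $\Sigma$ be its covariance, which is the Hessian of the log-partition function. Let $\pi_u$ be the request probabilities before conditioning, let $\pi_\emptyset=\prod_u(1-\pi_u)$, and let $\bar\pi_u=\pi_u/(1-\pi_\emptyset)\le1$. Then
\[
\Sigma=\operatorname{diag}\big(\bar\pi_u(1-\pi_u)\big)-\pi_\emptyset\,\bar\pi\bar\pi^T\preceq I.
\]
For $i\in\{1,2\}$, the event $i\in A$ has probability at least $\sig(-b)$. Given this event, the other indicators are independent with variances at least $\sig(-b)/2$. Thus $v^T\Sigma v\ge\frac12\sig(-b)^2\sum_{u\ne i}v_u^2$. Averaging over $i$ gives $\Sigma\succeq\kappa I$.

\emph{Step 3: estimation error.} Put $E_f=\widehat W_f-W$ and $\mathbf m_g=\E[\mathbf 1_{A_g}\mid x_g]$, and define
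\[
V_f=NI+\sum_{g<f}x_gx_g^T,\qquad
\alpha_f=\big\|E_fV_f^{1/2}\big\|_{\mathrm F},\qquad
\beta_f=\Big\|\sum_{g<f}(\mathbf 1_{A_g}-\mathbf m_g)\,x_g^TV_f^{-1/2}\Big\|_{\mathrm F},
\]
using the Frobenius norm. The objective in \eqref{eq:mle} is at least as large at $\widehat W_f$ as at $W$. Step 2 and the Cauchy--Schwarz inequality therefore give
\[
\frac\kappa2\sum_{g<f}\|E_fx_g\|^2\le\sum_{g<f}\langle E_fx_g,\mathbf 1_{B_g}-\mathbf m_g\rangle\le\alpha_f\big(\beta_f+\sqrt{U\Lambda}\big).
\]
The last step uses that $B_g\ne A_g$ for at most $\Lambda$ contents. Since $N\|E_f\|_{\mathrm F}^2\le4NUb^2$, we obtain $\alpha_f^2\le\frac2\kappa\alpha_f(\beta_f+\sqrt{U\Lambda})+4NUb^2$, and hence
\[
\alpha_f^2\le\frac8{\kappa^2}\big(\beta_f^2+U\Lambda\big)+8NUb^2.
\]
Given all feature vectors, the complete audiences are independent. Consequently,
\[
\E[\beta_f^2\mid x_1,\dots,x_F]\le U\sum_{g<f}x_g^TV_f^{-1}x_g\le UN.
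\]

\emph{Step 4: summation.} Let $u_f=x_f^TV_f^{-1}x_f\le1$. Since $\Sigma\preceq I$, the $f$th divergence in \eqref{eq:kl} is at most $\frac12\|E_fx_f\|^2\le\frac12\alpha_f^2u_f$. The standard determinant argument \cite{APS} gives
\[
\sum_fu_f\le2\sum_f\ln(1+u_f)=2\ln\frac{\det V_{F+1}}{\det V_1}\le2N\ln(1+F).
\]
The $u_f$ depend only on the features. Conditioning on the features and applying Step 3 proves \eqref{eq:regret}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:ratio}}

Letting $F\to\infty$ and then $C\to\infty$ in Theorem~\ref{th:main} shows that every achievable ratio is at least $\Psi_P(a)/a$, for all $P$ and $a$.

\emph{No information.} Give the $j$th request for a content the score $e^{-c_{U-j}}=c_{U-j+1}-c_{U-j}$. The sum in \eqref{eq:content} telescopes, and $\ell_f=c_U$ for every audience size. All scores exceed $e^{-c_U}$, so $L\le c_U\Loff$.

For the lower bound, take audiences of the form $\{1,\dots,j\}$ with $q_j=e^{-c_{U-j}}$. This defines a law because $q_U=1$, and the law is nested. The scores above equal $q_j$, so Theorem~\ref{th:pop} gives
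\[
\Psi_P(1)=\sum_j\bar p_j\,(q_j-q_j\ln q_j)=\E\ell_f=c_U.
\]
The recursion gives $1\le e^{c_{j+1}}-e^{c_j}\le1+e^{-c_j}$. Hence $e^{c_U}=U+O(\ln U)$.

\emph{Disclosed audiences.} Write $\rho=\rho_U$. Give last requests the score $1$ and all others the score $e^{-\rho}$. Then $\ell_f\le1+(U-1)e^{-\rho}=\rho$, and \eqref{eq:content} gives $L\le\rho\Loff$.

For the lower bound, let every audience consist of all users, so that disclosure adds nothing. The floor $\delta=e^{-\rho}$ is matched to $a=1+(U-1)\delta=\rho$. By Theorem~\ref{th:pop},
\[
\Psi_P(\rho)=1+(U-1)\,\delta\,(1+\rho)=1+(\rho-1)(\rho+1)=\rho^2.
\]
The ratio is therefore at least $\rho$. Its expansion follows from $\rho+\ln(\rho-1)=\ln(U-1)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:time}}

Consider one content before conditioning on its being requested, and define
\[
R(t)=\prod_{u:\,T_u>t}\Pr(T_u=\infty\mid T_u>t).
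\]
By independence, at every finite stopping time $R$ is the conditional probability that no further request occurs. The function $R$ is nondecreasing and right-continuous, jumps only at requests, and tends to one. Give a request at delay $t$ the score $\max\{R(t),\delta\}$.

A requested content has exactly one last request. The values of $R$ at its requests therefore have expected sum $\Pr(A\ne\emptyset)$. Let $R_{\rm last}$ be the value at the last request. For $v\in(0,1)$, let $t_v$ be the first time at which $R\ge v$. If $A\ne\emptyset$ and $R_{\rm last}<v$, then some request precedes $t_v$ and none occurs at or after it. In that case $R$ is continuous at $t_v$, so $R(t_v)=v$. Conditioning on the history at $t_v$ gives
\[
\Pr(A\ne\emptyset,\ R_{\rm last}<v)\le v\Pr(A\ne\emptyset).
\]
Thus $\E[\ln(1/R_{\rm last})\mid A\ne\emptyset]\le1$. It follows that $\E\ell_f\le2+\delta m$, and \eqref{eq:content} gives the claim. \hfill$\blacksquare$

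\end{document}
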